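\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eg}{\varepsilon_g}

\title{A Short Proof of the Generalization Error Formula for
Node-perturbation Learning with Noisy Baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node-perturbation learning trains a network by adding noise to its outputs and
comparing the resulting error with a baseline. Hara, Katahira, and Okada obtained
the generalization error of a linear network with a noisy baseline by solving
coupled differential equations for its order parameters. In this paper, we give a
short, self-contained proof of their formula that follows a single scalar. Two sign
symmetries split the learning signal into three orthogonal vectors, whose mean
squared lengths are read off from the chi-square distribution. The generalization
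error then obeys an exact affine recursion, which gives both its thermodynamic
limit and its self-averaging. The initial weights need not be homogeneous. We also
recover the order parameters and the optimum learning parameters.
\end{abstract}

\section{Introduction}
A neural network learns by lowering an objective function. When only the value of
this function can be observed, as in reinforcement learning, a direction of descent
must be inferred from trials. Node-perturbation (NP) learning
\cite{Williams,Fiete} does so by perturbing the outputs and correlating the
perturbation with the change of the error relative to a baseline.

Werfel et al.\ \cite{Werfel} calculated the mean learning curve of linear NP
learning, and Hara et al.\ \cite{Hara2011} treated the same rule in the
thermodynamic limit of input dimension $N\to\infty$. Cho et al.\ \cite{Cho} allowed
the baseline to contain a second, independent noise and calculated the mean
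learning curve of that model. (We rely on the account of their work in
\cite{Hara2017}.) Hara, Katahira, and Okada \cite{Hara2017} then analyzed Cho's
model in the thermodynamic limit. Their main result is the time course of the
generalization error, Eqs.~(\ref{main}) and (\ref{RE}) below.

The derivation in \cite{Hara2017} expands the learning signal component by
component, averages its products, including the cross-talk between outputs, and
inserts the averages into four families of order parameter equations
\cite{Biehl}. These are solved for homogeneous initial conditions, and the
solutions are combined into the generalization error. The use of deterministic
equations presupposes self-averaging: a single run must follow the mean. A mean
learning curve does not show this. To justify it, one has to check the hypotheses
of a general limit theorem, such as that of Reents and Urbanczik \cite{Reents}.

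In this paper, we prove the result, self-averaging included, without the
componentwise expansion, the order parameter equations, or a general limit theorem.
There are two simplifications. First, the learning signal is a sum of three vectors
with different parities in the two noises. All cross terms therefore vanish, and
the remaining averages involve only the lengths of the noise vectors. Second, the
generalization error after one step has a conditional mean that is affine in its
present value. Its variance is therefore controlled by the same scalar multiplier
as its mean.

The ingredients have earlier sources. Following the squared weight error is the
method of \cite{Werfel} and of the mean-square theory of adaptive filters
\cite{Feuer}; see \cite{Valeyre} for a recent account. Z\"uge et al.\ \cite{Zuge}
separate the update noise of perturbation learning into parts due to the linear and
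the quadratic response of the error. Bounding fluctuations through the mean squared
increment is the idea of \cite{Reents}, although the localization around a
trajectory used there is unnecessary here. Our contribution is the short complete
proof for the noisy baseline. The limiting formulas are those of \cite{Hara2017}.

Section~\ref{formulation} defines the model and analyzes one learning step.
Section~\ref{results} first iterates this step, which completes the proof, and then
deduces the order parameters and the optimum learning parameters.
Section~\ref{conclusions} is a summary, and the Appendix treats the noiseless
baseline.

\section{Formulation}\label{formulation}
In this section, we write the learning rule in terms of the weight error and find
the mean and the size of one step of the generalization error.

\subsection{Model}\label{model}
The teacher and the student are linear networks with $N$ inputs and $M$ outputs,
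$d_k=\bm w_k^{\ast}\cdot\bm x$ and $y_k=\bm w_k\cdot\bm x$. Each iteration uses
fresh standard Gaussian vectors $\bm x\in\mathbb R^N$ and
$\bm g,\bm h\in\mathbb R^M$, independent of one another, of earlier iterations, and
of the teacher and the initial student. The perturbation noise is
$\bm\xi=\sigma_\xi\bm g$, and the baseline noise is $\bm\zeta=\sigma_\zeta\bm h$.
With the output error $\bm u=\bm d-\bm y$, the two observed errors are
\[
E_\xi=\tfrac12\|\bm u-\bm\xi\|^2,\qquad E_\zeta=\tfrac12\|\bm u-\bm\zeta\|^2 .
\]
The learning rule \cite{Cho,Hara2017} is
\begin{equation}
\bm w_k'=\bm w_k+\frac{\eta}{N}\,\delta_k\bm x,\qquad
\bm\delta=\frac{E_\zeta-E_\xi}{\sigma_\xi^2}\,\bm\xi .
\label{rule}
\end{equation}
A prime marks the value after one iteration, and a superscript $(m)$ marks the
value after $m$ iterations. The parameters $M$, $\eta>0$, $\sigma_\xi>0$, and
$\gamma=\sigma_\zeta^2/\sigma_\xi^2\ge0$ stay fixed as $N\to\infty$.

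We write $\av{\cdot}$ for the average over $\bm x,\bm g,\bm h$ at given weights,
$\av{\cdot}_{g,h}$ for the average over the noises alone, and $\Ex$ for the
expectation over the whole run, including the initial weights.

Let $V$ be the $M\times N$ matrix with rows $\bm w_k^\ast-\bm w_k$. Then
\begin{equation}
\bm u=V\bm x,\qquad V'=V-\frac{\eta}{N}\,\bm\delta\bm x\tp,\qquad
\eg=\tfrac12\av{\|\bm u\|^2}=\tfrac12\operatorname{tr}VV\tp ,
\label{V}
\end{equation}
where $\eg$ is the generalization error. We assume only that $\eg^{(0)}$ converges
in mean square to a constant $\eg(0)$ as $N\to\infty$. In \cite{Hara2017}, the
teacher and the initial student have independent centered Gaussian entries of
variance $1/N$. In that case $\eg^{(0)}$ has mean $M$ and variance $2M/N$, so the
assumption holds.

\subsection{Theory}\label{theory}
For a standard Gaussian vector $\bm z\in\mathbb R^n$, the first three moments of
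the chi-square variable $\|\bm z\|^2$ are
\begin{equation}
n,\qquad n(n+2),\qquad n(n+2)(n+4).
\label{chi}
\end{equation}
It follows that
\begin{equation}
\av{\|\bm z\|^2\bm z\bm z\tp}=(n+2)I,
\label{iso}
\end{equation}
because the left side is invariant under orthogonal transformations and has trace
$n(n+2)$.

We first average over the noises. Since
$E_\zeta-E_\xi=\bm u\cdot(\bm\xi-\bm\zeta)-\frac12(\|\bm\xi\|^2-\|\bm\zeta\|^2)$,
\begin{equation}
\bm\delta=(\bm u\cdot\bm g)\,\bm g-\sqrt\gamma\,(\bm u\cdot\bm h)\,\bm g
-\frac{\sigma_\xi}{2}\bigl(\|\bm g\|^2-\gamma\|\bm h\|^2\bigr)\bm g .
\label{split}
\end{equation}
The reflection $\bm g\to-\bm g$ reverses the last two terms, and $\bm h\to-\bm h$
reverses only the second. Hence only the first term contributes to the mean, and
the product of any two different terms averages to zero. By Eq.~(\ref{iso}) and
independence, the first two terms have mean squared lengths $(M+2)\|\bm u\|^2$ and
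$\gamma M\|\bm u\|^2$. By Eq.~(\ref{chi}), that of the third is
\[
\frac{\sigma_\xi^2}{4}
\av{\|\bm g\|^6-2\gamma\|\bm g\|^4\|\bm h\|^2+\gamma^2\|\bm g\|^2\|\bm h\|^4}
=\frac{\sigma_\xi^2}{4}M(M+2)\bigl(M+4-2\gamma M+\gamma^2M\bigr).
\]
Therefore,
\begin{gather}
\av{\bm\delta}_{g,h}=\bm u,\qquad
\av{\|\bm\delta\|^2}_{g,h}=a\|\bm u\|^2+b,
\label{moments}\\
a=M(1+\gamma)+2,\qquad
b=\frac{\sigma_\xi^2}{4}M(M+2)\bigl[M(1-\gamma)^2+4\bigr].
\label{ab}
\end{gather}

Next, we average over the input. Equation~(\ref{V}) gives
\begin{equation}
\eg'-\eg=-\frac{\eta}{N}\,\bm u\cdot\bm\delta
+\frac{\eta^2}{2N^2}\|\bm x\|^2\|\bm\delta\|^2 .
\label{step}
\end{equation}
We have $\av{\|\bm u\|^2}=2\eg$ and $\av{\|\bm x\|^2}=N$, and Eq.~(\ref{iso}) with
$n=N$ gives $\av{\|\bm x\|^2\|\bm u\|^2}=2(N+2)\eg$. Thus Eq.~(\ref{moments})
yields, exactly for every $N$,
\begin{equation}
\av{\eg'}=\rho\,\eg+\frac{\eta^2b}{2N},\qquad
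\rho=1-\frac{\lambda}{N}+\frac{2a\eta^2}{N^2},\qquad
\lambda=2\eta-a\eta^2 .
\label{rec}
\end{equation}

Finally, we check that one step has size $O(1/N)$. From now on, $C$ denotes
constants independent of $N$ and $m$. For any centered Gaussian vector $\bm z$,
Minkowski's inequality gives
$\av{\|\bm z\|^8}^{1/4}\le\sum_i\av{z_i^8}^{1/4}=105^{1/4}\av{\|\bm z\|^2}$. Hence
$\av{\|\bm u\|^8}\le C\eg^4$ and $\av{\|\bm x\|^8}\le CN^4$. By Eq.~(\ref{split}),
$\|\bm\delta\|$ is at most $1+\|\bm u\|$ times a fixed polynomial in $\|\bm g\|$
and $\|\bm h\|$, so $\av{\|\bm\delta\|^8}\le C(1+\eg)^4$. Equation~(\ref{step}) and
the Cauchy--Schwarz inequality now give
\begin{equation}
\av{(\eg'-\eg)^2}\le\frac{C}{N^2}
\av{\|\bm u\|^2\|\bm\delta\|^2+\frac{\|\bm x\|^4}{N^2}\|\bm\delta\|^4}
\le\frac{C(1+\eg^2)}{N^2}.
\label{small}
\end{equation}

\section{Results}\label{results}
In this section, we obtain the generalization error from Eqs.~(\ref{rec}) and
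(\ref{small}). We then turn to its consequences.

Fix $t\ge0$, allow $C$ to depend on $t$, and let $m\le Nt$. Iterating
Eq.~(\ref{rec}) gives
\begin{equation}
\Ex\,\eg^{(m)}=\rho^m\,\Ex\,\eg^{(0)}+\frac{\eta^2b}{2N}\sum_{j=0}^{m-1}\rho^j .
\label{mean}
\end{equation}
Since $\rho^j=e^{-\lambda j/N}+O(1/N)$ uniformly for $j\le Nt$, these means are
bounded, and at $m=\lfloor Nt\rfloor$ they converge to
\begin{equation}
\eg(t)=e^{-\lambda t}\eg(0)+\frac{\eta^2b}{2}\int_0^te^{-\lambda s}\,\mathrm ds .
\label{limit}
\end{equation}

Let $v_m$ be the variance of $\eg^{(m)}$. Then $v_{m+1}$ is the variance of the
conditional mean (\ref{rec}) plus the expected conditional variance, and the
conditional variance is at most the left side of Eq.~(\ref{small}). Hence
\begin{equation}
v_{m+1}\le\rho^2v_m+\frac{C}{N^2}\Bigl[1+\bigl(\Ex\,\eg^{(m)}\bigr)^2+v_m\Bigr]
\le\Bigl(1+\frac CN\Bigr)v_m+\frac{C}{N^2}.
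\label{var}
\end{equation}
So $v_m+1/N$ grows by at most a factor $1+C/N$ per step, and
$v_m\le e^{Ct}(v_0+1/N)\to0$.

Evaluating the integral in Eq.~(\ref{limit}), we have proved the main result of
\cite{Hara2017}. \emph{In the model of Sec.~\ref{model}, for every $t\ge0$, the
generalization error after $\lfloor Nt\rfloor$ iterations converges in mean square
as $N\to\infty$. If $(M(1+\gamma)+2)\eta\neq2$, its limit is}
\begin{align}
\eg(t)&=M\Bigl\{\bigl(\eg^\ast(0)-RE\bigr)
e^{-[2\eta-(M(1+\gamma)+2)\eta^2]t}+RE\Bigr\},\label{main}\\
RE&=\frac{\eta^2b}{2M\lambda}
=\frac{(M+2)[M(1-\gamma)^2+4]\,\eta\sigma_\xi^2}{8[2-(M(1+\gamma)+2)\eta]},
\label{RE}
\end{align}
\emph{where $\eg^\ast(0)=\eg(0)/M$. In the remaining case, the limit is
$\eg(0)+\eta^2bt/2$.}

The error thus relaxes precisely when $a\eta<2$, and $RE$ is then the residual
error per output. Each term of Eq.~(\ref{split}) can be seen in the result. The
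first two contribute $M+2$ and $\gamma M$ to the coefficient $a$ that slows the
relaxation. The third persists when the student equals the teacher, and it supplies
the numerator of $RE$.

\medskip
Next, we recover the order parameters $T_{kl}=\bm w_k^\ast\cdot\bm w_l^\ast$,
$R_{kl}=\bm w_k^\ast\cdot\bm w_l$, and $Q_{kl}=\bm w_k\cdot\bm w_l$, which the proof
did not need. Suppose that their initial values converge in mean square to
constants. This holds for the Gaussian initial weights, where each has a mean
independent of $N$ and variance $O(1/N)$. Put
\[
P_{kl}=T_{kl}-R_{kl},\qquad
D=VV\tp-\frac{2\eg}{M}I=T-R-R\tp+Q-\frac{2\eg}{M}I,
\]
so that $D$ is the traceless part of $VV\tp$. By Eq.~(\ref{V}),
$P_{kl}'-P_{kl}=-\eta d_k\delta_l/N$, and $D'-D$ is the traceless part of
\begin{equation}
-\frac{\eta}{N}\bigl(\bm\delta\bm u\tp+\bm u\bm\delta\tp\bigr)
+\frac{\eta^2}{N^2}\|\bm x\|^2\bm\delta\bm\delta\tp .
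\label{Dstep}
\end{equation}
In $\langle\bm\delta\bm\delta\tp\rangle_{g,h}$, the cross terms of
Eq.~(\ref{split}) vanish as before. The last two terms give multiples of $I$
because $\bm g$ is isotropic. The first gives
$\|\bm u\|^2\operatorname{diag}(3,1,\ldots,1)$ in an orthonormal basis whose first
vector points along $\bm u$. This is $2\bm u\bm u\tp+\|\bm u\|^2I$, a standard
identity (see, e.g., \cite{Li}). Multiples of $I$ do not affect $D$, so
$\av{d_ku_l}=P_{kl}$, $\langle\bm u\bm u\tp\rangle=VV\tp$, and Eq.~(\ref{iso}) give
\begin{equation}
\av{P'}=\Bigl(1-\frac\eta N\Bigr)P,\qquad
\av{D'}=\Bigl(1-\frac{2\eta}{N}+\frac{2\eta^2(N+2)}{N^2}\Bigr)D .
\label{PD}
\end{equation}
The estimates leading to Eq.~(\ref{small}) bound the mean squared increment of each
entry of $P$ and $D$ by $C\,\Ex[1+\eg^2+(\operatorname{tr}T)^2]/N^2$. For $m\le Nt$
this is at most $C/N^2$, by Eqs.~(\ref{mean}) and (\ref{var}). The variance of each
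entry therefore also satisfies $v_{m+1}\le(1+C/N)v_m+C/N^2$ and tends to zero.
By Eq.~(\ref{PD}), the mean-square limits are $P(t)=e^{-\eta t}P(0)$ and
$D(t)=e^{-2(\eta-\eta^2)t}D(0)$. With $T_{kl}$ now denoting its limit, these read
\begin{align}
R_{kl}(t)&=T_{kl}-\bigl(T_{kl}-R_{kl}(0)\bigr)e^{-\eta t},\label{R}\\
Q_{kl}(t)&=T_{kl}-\bigl(2T_{kl}-R_{kl}(0)-R_{lk}(0)\bigr)e^{-\eta t}\nonumber\\
&\quad+D_{kl}(0)\,e^{-2(\eta-\eta^2)t}+\frac{2\eg(t)}{M}I_{kl}.\label{Q}
\end{align}
For $k\ne l$, they are the off-diagonal solutions of \cite{Hara2017}. The diagonal
solutions there are the homogeneous case, in which $T_{kk}=1$ and $D_{kk}(0)=0$.

\medskip
Finally, we obtain the optimum parameters of \cite{Hara2017}. The relaxation rate
$\lambda=1/a-a(\eta-1/a)^2$ is largest at
\begin{equation}
\eta_{opt}=\frac1a=\frac{1}{M(1+\gamma)+2}.
\end{equation}
Both optimizations over $\gamma$ use the identity
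$M[M(1-\gamma)^2+4]=(a-2M-2)^2+4M$ and the fact that, for $K>0$, the convex
function $s+K/s$ of $s>0$ is smallest at $s=\sqrt K$.

At $\eta=\eta_{opt}$, the residual error is a positive multiple of
$a+4(M^2+3M+1)/a-4(M+1)$. It is smallest at $a=2\sqrt{M^2+3M+1}$, that is, at
\begin{equation}
\gamma_{\eta_{opt}}=\frac{2\sqrt{M^2+3M+1}-(M+2)}{M}.
\end{equation}

For a fixed $\eta<2/(M+2)$, put $s=2-a\eta$, and let $s_1=2-2(M+1)\eta$ be its
value at $\gamma=1$. In the stable range $s>0$, the residual error is a positive
multiple of $s+(s_1^2+4M\eta^2)/s-2s_1$, which is smallest at
$s=\sqrt{s_1^2+4M\eta^2}$. Under the constraint $\gamma\ge0$, we obtain
\begin{equation}
\gamma_{opt}=\max\left\{0,\
\frac{2-(M+2)\eta-2\sqrt{(M^2+3M+1)\eta^2-2(M+1)\eta+1}}{M\eta}\right\}.
\end{equation}
The fraction is the expression in \cite{Hara2017}. It is negative when
$\eta>4/(3M+8)$, and a noiseless baseline is then best. As $\eta\to0$, the
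minimizer is $s=s_1+O(\eta^2)$. Since $s-s_1=M\eta(1-\gamma)$, it follows that
$\gamma_{opt}\to1$.

\section{Conclusions}\label{conclusions}
We gave a short proof of the formula of Hara, Katahira, and Okada for the
generalization error of NP learning with a noisy baseline. Sign symmetry and three
chi-square moments determine the mean squared length of the learning signal. This
closes a recursion for the generalization error alone, and iterating it gives both
the limiting curve and the vanishing of fluctuations. The argument covers every
positive learning step size, every noise ratio, and inhomogeneous initial weights.
The remaining order parameters follow from two purely exponential modes.

\appendix
\section{NP learning with a noiseless baseline}
The proof allows $\gamma=0$, for which $E_\zeta$ is the unperturbed error. Then
$a=M+2$, and Eq.~(\ref{main}) holds with
\[
\lambda=2\eta-(M+2)\eta^2,\qquad
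RE=\frac{(M+2)(M+4)\eta\sigma_\xi^2}{8[2-(M+2)\eta]},
\]
while $\eta_{opt}=1/(M+2)$. These are the results of \cite{Hara2011}, as recalled
in \cite{Hara2017}. At equal $\eta$ and $\sigma_\xi$, the ratio of the residual
error for $\gamma=1$ to that for $\gamma=0$ tends to $4/(M+4)$ as $\eta\to0$.
Baseline noise of equal variance therefore lowers the residual error when the step
size is small.

\end{document}
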